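# Rational Decision Forests: The Cost of Replacing Trees with Rankings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every ranking-based choice model can be written as a decision forest with one tree per ranking. We study the reverse conversion. A forest of irrational trees can be rational in the aggregate, and we ask how many rankings are then needed to replace it. For $K$ trees and $N$ products, we show that the worst-case answer is $\sum_{j<K}\binom Nj$, up to a factor of $3K-2$. It is thus $\Theta(N^{K-1})$ for fixed $K$. If both the forest and the rankings need only approximate a rational market, the answer at fixed accuracy falls to the logarithm of this number, $\Theta(K\log(eN/K))$. We also prove that a rational forest with $L$ leaves in total is a mixture of at most $L^{1.71}$ rankings. This yields a polynomial-time algorithm that either converts a forest into rankings or certifies that no conversion exists. In contrast, deciding whether a forest satisfies the weaker property of regularity is coNP-complete.

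## 1. Introduction

A firm that fits a choice model to its sales often wants to know what kinds of customers it has. Nonparametric models answer with a list of customer types. In the ranking-based model, each type buys its most preferred available product. In the decision forest model of Chen and Mišić (2022), each type follows a binary tree that checks which products are offered. Trees can express behavior that no ranking can, such as the decoy effect.

However, irrational types need not produce an irrational market. Consider three wines, numbered by increasing price. Two thirds of the customers order the cheapest wine offered. The others order the second cheapest, and order nothing if there is no second wine. Table 1 shows some of the resulting shares.

**Table 1.** Market shares in the wine example.

| Assortment | Wine 1 | Wine 2 | Wine 3 | No purchase |
|---|---|---|---|---|
| $\{1,2,3\}$ | 2/3 | 1/3 | 0 | 0 |
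| $\{1,3\}$ | 2/3 | – | 1/3 | 0 |
| $\{3\}$ | – | – | 2/3 | 1/3 |

The second type is irrational, because adding wine 1 to $\{3\}$ makes it buy wine 3. Yet the same shares arise, on every assortment, from three equally common rational types. Each refuses one of the wines and orders the cheapest of the rest. With $N$ wines and a second type of weight $1/N$, two trees describe a market that requires $N$ rankings.

A small forest may therefore outperform a small ranking-based model for two reasons. The market may be irrational, or trees may describe a rational market more economically. In this paper, we determine how large the second effect can be. Our contributions are the following.

1. **Exact representation.** We determine, within a factor of $3K-2$ and for all $N$ and $K$, how many rankings may be needed to replace a rational forest of $K$ trees. For fixed $K$, each additional tree is worth a factor of order $N$. Trees give no saving in depth or in leaves per tree.

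2. **Approximate representation.** If $K$ trees approximate a rational market, then $\Theta(K\log(eN/K))$ rankings are sufficient, and sometimes necessary, at fixed accuracy. If the forest is itself rational, the dependence on $N$ disappears.

3. **Total size.** A rational forest with $L$ leaves in total needs at most $L^{1.71}$ rankings, and it can need $L^{1.26}$.

4. **Testing.** Rationality of a forest of any depth can be decided in polynomial time, although it is defined by exponentially many inequalities. Deciding regularity is coNP-complete already at depth four.

Section 2 discusses related work, and Section 3 sets up the problem. Section 4 states the complexity guarantees, Section 5 treats testing, and Section 6 concludes. The proofs are in the electronic companion that follows the references.

## 2. Literature Review

### 2.1. Rational Choice Modeling

Block and Marschak (1960) identified random utility models with distributions over rankings, and Farias et al. (2013) made such distributions a practical modeling tool. Falmagne (1978) characterized these models by linear inequalities. Fiorini (2004) reproved the characterization using network flows, and we work with his network.

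Carathéodory's theorem shows that $N2^{N-1}+1$ rankings represent any rational model. Exponentially many are needed even for uniform choice (Broder et al. 2000). Manzini and Mariotti (2018) study the models that need only two. Chierichetti et al. (2021) show that $O(N/\epsilon^2)$ rankings approximate any rational model, and that nearly linear dependence on $N$ is necessary. None of these bounds uses the number of trees that generate the model.

### 2.2. Non-rational Customers in Rational Markets

Chen and Mišić (2022) and Chen et al. (2019) proved that forests represent every choice model. The former also convert rankings into trees one for one (their Proposition 1), and they measure forests by depth, leaf complexity and size. We ask for the converse of that proposition under each measure.

The observation that irrational individuals can form a rational aggregate goes back to Becker (1962); see also Im and Rehbeck (2022). The closest work to ours is that of Caliari and Petri (2024), who characterize the rational models that an entirely irrational population can generate. Their question is whether such a population exists, whereas ours is how much smaller it can be.

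Our lower bounds use customers who pick the $k$th offered product. These appear in Kleinberg et al. (2017) and Berbeglia (2018) as explanations of irrational data. We also use the independent consideration model of Manzini and Mariotti (2014).

### 2.3. Other Areas

Several of our tools come from outside choice modeling.

- The first step of our upper bound in Theorem 1 is an instance of the correspondence between path-independent choice and convex geometries (Koshevoy 1999).
- The greedy step in Theorem 2 is in the spirit of the container method (Kleitman and Winston 1982).
- Theorem 3 uses sign-preserving Diophantine rounding, as in Frank and Tardos (1987).
- Theorem 4 extends the induction by which Basu et al. (2008) show that a threshold of conjunctions needs $(3/2)^n$ terms to compute parity.
- Our algorithm uses the search technique of Kushilevitz and Mansour (1993). Chakrabarty and Huang (2012) study the related recovery of a set function whose Möbius coefficients are promised to be sparse and nonnegative.

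## 3. Rational Decision Forests

### 3.1. Choice Modeling Background

Let $\mathcal N=\{1,\dots,N\}$ be the products and let $0$ be the no-purchase option. A choice model $\mathbf P$ gives a distribution $\mathbf P(\cdot\mid S)$ on $S\cup\{0\}$ for every assortment $S\subseteq\mathcal N$. The *distance* between two models is the maximum, over $S$, of the total variation distance between their distributions. We write $x_j=\mathbb I\{j\in S\}$ and $y_j=1-x_j$.

A *tree* branches on whether products are offered, checking each product at most once on any path. A leaf is labeled by $0$ or by a product found to be offered on its path. Every deterministic choice rule is computed by some tree. The *depth* of a tree is the number of nodes on its longest root-to-leaf path. A *decision forest model* $(F,\boldsymbol\lambda)$, or simply a forest, mixes the trees $t\in F$ with probabilities $\lambda_t$. Its depth is the largest depth of its trees.

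A *ranking* $\sigma$ is a possibly empty list of distinct products. Its choice $\sigma(S)$ is the first listed product in $S$, or $0$ if there is none. A model is *rational* if it is a mixture of rankings, and $\rho(\mathbf P)$ denotes the least number of rankings in such a mixture. A forest is rational if its choice model is rational. Its individual trees need not be.

### 3.2. The Block–Marschak Flow

By Möbius inversion, there are unique numbers $q(o,A)$, for options $o$ and sets $A\subseteq\mathcal N\setminus\{o\}$, such that

$$\mathbf P(o\mid S)=\sum_{A\subseteq\mathcal N\setminus S}q(o,A)\qquad\text{whenever }o\in S\cup\{0\}.\tag{1}$$

Form a network whose nodes are the subsets of $\mathcal N$ and a sink, with source $\emptyset$. The arc $(o,A)$ leaves $A$ and carries $q(o,A)$. It enters $A\cup\{o\}$ if $o$ is a product, and it enters the sink if $o=0$. A ranking corresponds to the path that adds its products in order and then moves to the sink.

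Let $\deg(A)$ be the number of arcs with positive flow leaving $A$. Call $A$ *active* if $\deg(A)>0$. The next lemma collects the Falmagne–Fiorini theorem and standard facts about flows.

**Lemma 1.** *A model $\mathbf P$ is rational if and only if $q\ge0$. In that case, its representations by rankings are exactly the path decompositions of $q$, and*

$$\#\{A:q(0,A)>0\}\ \le\ \rho(\mathbf P)\ \le\ 1+\sum_{A\text{ active}}(\deg(A)-1).\tag{2}$$

*If, in addition, all choice probabilities are multiples of $1/D$ for an integer $D$, then $\rho(\mathbf P)\le D$.*

### 3.3. Depth and Leaf Complexity

For a leaf $\ell$ of a forest, let $I_\ell$ and $O_\ell$ be the products found present and absent on its path. Let $\lambda_\ell$ be the weight of its tree. The indicator of reaching $\ell$ is $\prod_{j\in I_\ell}(1-y_j)\prod_{j\in O_\ell}y_j$, and the right side of (1) is $\sum_Aq(o,A)\prod_{j\in A}y_j$. Comparing coefficients gives

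$$q(o,A)=\sum_{\ell\text{ labeled }o}\lambda_\ell\,(-1)^{|A\setminus O_\ell|}\;\mathbb I\{O_\ell\subseteq A\subseteq O_\ell\cup I_\ell\}.\tag{3}$$

For a forest of depth $d$, this shows that $q(0,A)=0$ whenever $|A|\ge d$. Lemma 1 then gives the following.

**Proposition 1.** *If a forest of depth $d$ is rational, then every ranking with positive weight in any representation of it lists at most $d-1$ products.*

Such a ranking is a tree with depth at most $d$ and at most $d$ leaves, while any tree of depth $d$ has at least $d$ leaves. Thus irrational types save nothing in depth or in leaves per tree. Any saving must be in the number of types.

## 4. Model Complexity Guarantees

### 4.1. Exact Representation

Let $R(N,K)$ be the largest value of $\rho(\mathbf P)$ over rational forests with at most $K$ trees on $N$ products. Our main result is the following.

**Theorem 1.** *For all $N,K\ge1$,*

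$$\sum_{j=0}^{K-1}\binom Nj\ \le\ R(N,K)\ \le\ (3K-2)\sum_{j=0}^{K-1}\binom Nj .$$

*In particular, $R(N,K)=\Theta(N^{K-1})$ for fixed $K$.*

For example, with 100 products, five trees can describe a rational market that needs more than four million rankings. The upper bound holds however deep the trees are.

The proof uses two features of a forest. First, at most $K$ options are chosen from any assortment. Second, whenever exactly $K$ are chosen, the smallest of their probabilities is the same number, the smallest tree weight.

The first feature alone is not enough. For even $N$, consider mixtures of the interleavings of the lists $(1,\dots,N/2)$ and $(N/2+1,\dots,N)$. At most two options are chosen from any assortment. However, these models correspond to the unit flows on a square grid, which form a polytope of dimension $N^2/4$. A generic one therefore needs more than $N^2/4$ rankings, whereas $R(N,2)=\Theta(N)$.

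### 4.2. Approximate Representation

A fitted forest will rarely be exactly rational, even when the market is. Let $R_\epsilon(N,K)$ be the least $m$ with the following property: every rational model within distance $\epsilon$ of a forest with at most $K$ trees is within distance $6\epsilon$ of a mixture of at most $m$ rankings.

**Theorem 2.** *For $0<\epsilon\le1/50$ and $\log_2(1/\epsilon)\le K\le N$,*

$$\frac{K\log_2(eN/K)}{2\log_2(1/\epsilon)}\ \le\ R_\epsilon(N,K)\ \le\ \left\lceil\frac{K\ln(eN/K)+1}{\epsilon^2}\right\rceil .$$

At fixed accuracy, the approximate cost is therefore of the order of the logarithm of the exact cost. The theorem also separates the two explanations in Section 1. Suppose that $K$ trees match a market within $\epsilon$, and that no mixture with as many rankings as the upper bound matches it within $6\epsilon$. Then the market is not rational.

The factor $\log(eN/K)$ is needed only because the forest may be slightly irrational.

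**Theorem 3.** *For every $K$ and $\epsilon>0$, there is an integer $D(K,\epsilon)$, independent of $N$, with the following property. For every rational forest $(F,\boldsymbol\lambda)$ with $K$ trees, there is a distribution $\boldsymbol\lambda'$ with $\|\boldsymbol\lambda'-\boldsymbol\lambda\|_1\le\epsilon$ such that $(F,\boldsymbol\lambda')$ is a mixture of at most $D(K,\epsilon)$ rankings.*

This result is qualitative, as our value of $D(K,\epsilon)$ is very large.

### 4.3. Total Number of Leaves

The forests behind the lower bound in Theorem 1 have few trees but many leaves. This is unavoidable. Let $\alpha=1/\log_2(3/2)<1.71$.

**Theorem 4.** *A rational forest with $L$ leaves in total has at most $L^\alpha$ nonzero coefficients $q(o,A)$, and hence $\rho(\mathbf P)\le L^\alpha$. Conversely, for every even $N$, there is a rational forest with $L\le N(N+1)3^{N/2}+1$ and $\rho(\mathbf P)\ge2^N$.*

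The best exponent thus lies between $\log_34>1.26$ and $\alpha$. Rationality is essential here. By (3), a single leaf can contribute exponentially many nonzero coefficients. The theorem says that all but polynomially many must cancel if none is to be negative.

## 5. Testing Methods

In this section, a forest is given by its trees and by weights written as fractions.

### 5.1. Testing Rationality

Fix an option $o$, and identify subsets of $\mathcal N\setminus\{o\}$ with binary strings. For a partial string $b$, define

$$W(o,b)=\sum_{A\text{ extending }b}q(o,A)^2 .$$

This sum can be evaluated efficiently from (3). It tells us whether any nonzero coefficient extends $b$.

**Algorithm 1 (conversion of a forest into rankings).** For each option $o$, call Search$(o,b)$ with $b$ the empty string. The procedure is as follows.

1. If $W(o,b)=0$, return.
2. If $b$ has full length and $q(o,b)<0$, halt and output $(o,b)$.
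3. If $b$ has full length and $q(o,b)>0$, record the arc and return.
4. Otherwise, call Search$(o,b0)$ and then Search$(o,b1)$.

If all calls finish without halting, output a path decomposition of the recorded flow.

**Theorem 5.** *On any forest with $L$ leaves in total, Algorithm 1 uses $O(N^3L^4)$ arithmetic operations on numbers of polynomial length. If the forest is rational, it returns an equivalent mixture of at most $L^\alpha$ rankings. Otherwise, it returns a pair $(o,A)$ with $q(o,A)<0$.*

An analyst who finds decoy-like trees in a forest can therefore decide whether their effects cancel in the aggregate.

The algorithm also applies to estimation. By (3), the violated inequality is linear in $\boldsymbol\lambda$, with integer coefficients of magnitude at most $L$. Algorithm 1 is thus a separation oracle. By the equivalence of separation and optimization (Grötschel et al. 1988), the $L_1$ estimation problem of Chen and Mišić (2022) over an explicitly given set of trees remains polynomial-time solvable when the fitted model is required to be rational.

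### 5.2. Testing Regularity

A model is *regular*, or weakly rational, if $\mathbf P(o\mid S\cup\{j\})\le\mathbf P(o\mid S)$ for all $S$, all $o\in S\cup\{0\}$ and all products $j\notin S$. Every rational model is regular, so regularity is often used as a simple first check. For forests, it is the harder check.

**Theorem 6.** *Deciding whether a forest is regular is coNP-complete, even at depth four. At depth at most three, it can be decided in polynomial time.*

## 6. Conclusions

We have measured what irrational types can save in describing a rational market. They save nothing in depth and at most a polynomial amount in total size. In the number of types, $K$ trees can be worth order $N^{K-1}$ rankings exactly, and order $K\log(eN/K)$ rankings approximately.

Two gaps remain: the factor $3K-2$ in Theorem 1 and the exponent in Theorem 4. Our results also concern agreement on all assortments. Agreement on a limited set of historical assortments is a different problem.

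---

# Electronic Companion

## EC.1. Proofs

When $\mathbf P$ is rational, $\nu$ denotes a fixed distribution over rankings that represents it, and $\Sigma$ denotes the support of $\nu$. Events are subsets of $\Sigma$.

We extend each ranking to a total order $\succ_\sigma$ by placing $0$ after its listed products and the unlisted products after $0$. Then $\sigma(S)$ is the best element of $S\cup\{0\}$.

We write $t_k$ for a tree that buys the $k$th smallest offered product, and buys nothing if fewer than $k$ products are offered.

### EC.1.1. Proof of Lemma 1

Write $y^A=\prod_{j\in A}y_j$. Since the choice probabilities sum to one,

$$1=\sum_Aq(0,A)y^A+\sum_{i\in\mathcal N}(1-y_i)\sum_{A\not\ni i}q(i,A)y^A .$$

Comparing the coefficients of $y^A$ gives

$$q(0,A)+\sum_{i\in\mathcal N\setminus A}q(i,A)-\sum_{i\in A}q(i,A\setminus\{i\})=\mathbb I\{A=\emptyset\}.$$

Thus $q$ is a unit flow, possibly with negative entries.

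A ranking chooses $o\in S\cup\{0\}$ exactly when its path contains an arc $(o,A)$ with $A\cap S=\emptyset$. Its coefficients are therefore the indicator of its path. By linearity and uniqueness in (1), representations by rankings are the same as path decompositions of $q$. The network is acyclic, so a decomposition exists exactly when $q\ge0$.

Each path uses one arc into the sink, which gives the lower bound in (2).

For the upper bound, repeatedly take a path of positive arcs and subtract its smallest flow along it. Suppose some flow remains after a step, and consider the first emptied arc on the path. Its tail is the source or still receives flow, so the tail remains active. Hence $\sum_{A\text{ active}}(\deg(A)-1)$ falls by at least one in every step except the last.

Finally, if all probabilities are multiples of $1/D$, then so are all coefficients, and each step removes at least $1/D$ units of flow. ∎

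### EC.1.2. Proof of Theorem 1

**Lower bound.** We may assume $K\le N+1$, since the sum is constant from that point on. Draw $X$ uniformly from the subsets of $\mathcal N$ of size at most $K-1$, and let the customer list $\mathcal N\setminus X$ in increasing order. This model is rational and has $q(0,\mathcal N\setminus X)>0$ for every such $X$. By (2), it needs at least $\sum_{j<K}\binom Nj$ rankings.

By symmetry, the probability $p_k$ that $X$ contains $k$ given products depends only on $k$. Set $p_{N+1}=0$. Then $p_0=1$, and $p_k=0$ for $k\ge K$.

The $k$th smallest product in $S$ is bought exactly when the $k-1$ smaller ones are in $X$ and it is not. This has probability $p_{k-1}-p_k$. The model is therefore the forest $t_1,\dots,t_K$ with weights $p_{k-1}-p_k$.

**Upper bound.** The claimed bound increases with $K$, so we may assume that there are exactly $K$ trees, all of positive weight. Let $\theta$ be the smallest weight and let $\Phi=\sum_{j<K}\binom Nj$.

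At most $K$ options are chosen from any assortment, and $\mathbf P(o\mid\mathcal N\setminus A)\ge q(o,A)$. Hence $\deg(A)\le K$. We will show that at most $3\Phi$ nodes have $\deg(A)\ge2$. Then (2) gives

$$\rho(\mathbf P)\le1+3(K-1)\Phi\le(3K-2)\Phi .$$

*Step 1: an active node is determined by the products chosen there.* Let $\Gamma(A)$ be the set of products bought with positive probability from $\mathcal N\setminus A$. Then $\sigma(\Gamma(A))=\sigma(\mathcal N\setminus A)$ for every $\sigma\in\Sigma$. For active $A$, we claim that

$$A=\{j\in\mathcal N:\ j\succ_\sigma\sigma(\Gamma(A))\text{ for some }\sigma\in\Sigma\}.\tag{EC.1}$$

A product outside $A$ is never strictly preferred to $\sigma(\mathcal N\setminus A)$. Conversely, some path in $\Sigma$ passes through $A$, and that ranking prefers every product in $A$ to every option outside $A$. This proves (EC.1).

It follows that at most $\Phi$ active nodes have $|\Gamma(A)|\le K-1$. Call the other active nodes *full*.

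*Step 2: labels for full nodes.* At a full node $A$, the $K$ trees buy $K$ different products from $\mathcal N\setminus A$. Each of these products has probability at least $\theta$. Select one, $w$, whose probability is exactly $\theta$. Label $A$ by the pair $(U,E)$, where

$$U=\Gamma(A)\setminus\{w\},\qquad E=\{\sigma\in\Sigma:w\succ_\sigma\sigma(U)\}.$$

For $u\in U$, let $B_u=\{\sigma\in\Sigma:\sigma(U)=u\}$. These events are disjoint and depend only on $U$. Since $\sigma(\mathcal N\setminus A)=\sigma(U\cup\{w\})$ on $\Sigma$,

$$\nu(E)=\theta,\qquad\mathbf P(u\mid\mathcal N\setminus A)=\nu(B_u\setminus E)\ge\theta\quad(u\in U).\tag{EC.2}$$

*Step 3: comparing two full nodes with the same $U$.* Let $A\ne A'$ be full nodes with labels $(U,E)$ and $(U,E')$ and selected products $w$ and $w'$. By (EC.1), $w\ne w'$. The assortment $U\cup\{w,w'\}$ has $K+1$ products, so one of them is chosen by no ranking in $\Sigma$. There are two cases.

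(a) *The unchosen product is $w$ or $w'$.* By symmetry, suppose it is $w'$. Then $\sigma(U\cup\{w\})\succeq_\sigma\sigma(U\cup\{w'\})$ for every $\sigma\in\Sigma$. This gives $A\subseteq A'$ by (EC.1). It also gives $E'\subseteq E$. Both events have probability $\theta$, and every member of $\Sigma$ has positive probability, so $E=E'$.

(b) *The unchosen product is some $u\in U$.* Then $B_u\subseteq E\cup E'$, so $B_u\setminus E\subseteq E'$. By (EC.2), the left side has probability at least $\theta$ and the right side has probability exactly $\theta$. Hence $B_u\setminus E=E'$. Likewise $B_u\setminus E'=E$. Thus $E$ and $E'$ partition $B_u$ into two nonempty parts.

If $E'\ne E$, case (b) must hold. Then $E$ determines $u$, because the events $B_u$ are disjoint, and so $E$ determines $E'$. Each $U$ therefore occurs with at most two events. The number of labels is at most $2\binom N{K-1}\le2\Phi$.

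If $E'=E$, case (a) must hold. The nodes with a given label therefore form a chain under inclusion.

*Step 4: only the first node of a chain can branch.* Suppose $A\subsetneq A'$ have the same label $(U,E)$. For each $u\in U$, equations (EC.2) and (1) give

$$0=\mathbf P(u\mid\mathcal N\setminus A')-\mathbf P(u\mid\mathcal N\setminus A)=\sum_{C\subseteq A',\ C\not\subseteq A}q(u,C)\ \ge\ q(u,A')\ \ge\ 0 .$$

The only option outside $U$ that is chosen from $\mathcal N\setminus A'$ is $w'$. Hence $\deg(A')=1$.

So at most $2\Phi$ full nodes have degree two or more. Together with the at most $\Phi$ nodes from Step 1, this proves the bound. ∎

### EC.1.3. Proof of Theorem 2

**Upper bound.** Let $\mathbf P$ be rational and within distance $\epsilon$ of a forest with at most $K$ trees. Let $H(S)$ be the set of options that the trees choose from $S$. Then $|H(S)|\le K$ and $\nu\{\sigma(S)\notin H(S)\}\le\epsilon$.

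For a product $j\notin T$, let $E(T,j)=\{\sigma:\sigma(T\cup\{j\})=j\}$. For disjoint sets $T,T'\subseteq\mathcal N$, each of size at most $K$, define

$$V=\bigcup_{j\in T'}E(T,j),\qquad C=T\cup\{j\notin T:\nu(E(T,j)\setminus V)\le\epsilon/K\},$$

$$B(T,T')=\{\sigma:\sigma(C)\ne\sigma(T)\}.$$

Let $M$ be the number of subsets of $\mathcal N$ of size at most $K$, so that $2^K\le M\le(eN/K)^K$. Consider all events $B(T,T')$, together with all events $\{\sigma(T)\in G\}$ for $|T|\le K$ and $G\subseteq T\cup\{0\}$. There are at most $M^2+2^{K+1}M\le3M^2$ of them.

Draw $m=\lceil(K\ln(eN/K)+1)/\epsilon^2\rceil$ independent rankings from $\nu$. By Hoeffding's inequality, the probability that the empirical frequency of some listed event errs by more than $\epsilon$ is at most

$$6M^2e^{-2m\epsilon^2}\le6e^{-2}<1.$$

Fix a sample with no such error, and let $\hat{\mathbf P}$ be the uniform mixture of its rankings.

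Now fix an assortment $S$ and put $T=H(S)\setminus\{0\}$. The event

$$Y=\{\sigma(S)\ne\sigma(T)\}=\bigcup_{j\in S\setminus T}E(T,j)$$

has probability at most $\epsilon$. Start with $T'=\emptyset$, and keep adding a product of $S\setminus T$ to $T'$ as long as one increases $\nu(V)$ by more than $\epsilon/K$. Since $V\subseteq Y$, this stops in fewer than $K$ steps. At that point $T\subseteq S\subseteq C$, so $Y\subseteq B(T,T')$.

Suppose $\sigma\in B(T,T')$. Then $j=\sigma(C)$ is a product in $C\setminus T$, and $\sigma\in E(T,j)$. One of three events must occur:

- $\sigma(C)\notin H(C)$;
- $\sigma\in V$;
- $\sigma\in E(T,j)\setminus V$ for one of the at most $K$ products $j\in H(C)\setminus T$.

Each has probability at most $\epsilon$. Hence $\nu(B(T,T'))\le3\epsilon$, and the empirical frequency of $Y$ is at most $4\epsilon$.

In the sequence $\mathbf P(\cdot\mid S)$, $\mathbf P(\cdot\mid T)$, $\hat{\mathbf P}(\cdot\mid T)$, $\hat{\mathbf P}(\cdot\mid S)$, the consecutive total variation distances are therefore at most $\epsilon$, $\epsilon$ and $4\epsilon$. Their sum is $6\epsilon$.

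**Lower bound.** Let $s=\lfloor K/\log_2(1/\epsilon)\rfloor\ge1$ and $p=1-2^{-1/s}$. Under $\mathbf P$, the customer keeps each product independently with probability $p$ and lists the kept products in increasing order. This model is rational, and $\mathbf P(0\mid S)=2^{-|S|/s}$.

It is also the mixture of the trees $t_k$, $k\ge1$, with weights $p(1-p)^{k-1}$. Moving the weight of all $k>K$ to $t_K$ gives a forest of $K$ trees at distance at most $(1-p)^K=2^{-K/s}\le\epsilon$.

Suppose a mixture $\hat{\mathbf P}$ of $m$ rankings is within distance $6\epsilon<1/8$ of $\mathbf P$. Let $Z(S)$ be the set of its rankings that make a purchase from $S$. Group the assortments of size $s$ by the value of $Z$.

If $S$ is in a group and $S^+$ is the union of that group, then $Z(S^+)=Z(S)$. Hence $\hat{\mathbf P}(0\mid S^+)=\hat{\mathbf P}(0\mid S)$, which implies

$$\mathbf P(0\mid S^+)>\mathbf P(0\mid S)-\tfrac14=\tfrac14.$$

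Thus $|S^+|<2s$, and each group has at most $\binom{2s}s$ members. Since $\epsilon\le1/50$, we have $2s\le K/e\le N$. Therefore

$$2^m\ge\binom Ns\Big/\binom{2s}s\ge\left(\frac N{2s}\right)^s\ge\left(\frac{eN}K\right)^s .$$

The bound follows because $s\ge K/(2\log_2(1/\epsilon))$. ∎

### EC.1.4. Proof of Theorem 3

We use two published results.

- **Haussler (1995).** Suppose a family of events has VC dimension at most $K$, and let $0<\gamma\le1$. Any subfamily whose pairwise symmetric differences have probability greater than $\gamma$ has at most $n(\gamma)=\lfloor e(K+1)(2e/\gamma)^K\rfloor$ members.
- **Dirichlet's theorem.** For $\boldsymbol\lambda\in\mathbb R^K$ and an integer $Q\ge1$, there are an integer $1\le D\le Q^K$ and a vector $\mathbf a\in\mathbb Z^K$ with $\|D\boldsymbol\lambda-\mathbf a\|_\infty\le1/Q$.

*Step 1: a family of small VC dimension.* Fix an option $o$. Let $\Omega$ be the event that $o$ is listed, with $\Omega=\Sigma$ if $o=0$. For products $j\ne o$ and sets $T\subseteq\mathcal N\setminus\{o\}$, put

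$$G_j=\{\sigma\in\Omega:j\succ_\sigma o\},\qquad g(T)=\nu\Big(\Omega\setminus\bigcup_{j\in T}G_j\Big).$$

Then $g(T)$ is the probability of choosing $o$ when it is offered alongside $T$. So $g(T)=\mathbf z_T\cdot\boldsymbol\lambda$, where $\mathbf z_T\in\{0,1\}^K$ records which trees choose $o$.

The family $\{G_j\}$ has VC dimension at most $K$. Indeed, suppose it shattered $\sigma_1,\dots,\sigma_{K+1}$. For each $i$, some $G_{j_i}$ would contain $\sigma_i$ and none of the others. All these rankings would lie in $\Omega$, so $\sigma_i$ would buy $j_i$ from $\{j_1,\dots,j_{K+1}\}$. This gives $K+1$ different choices from one assortment, which is impossible.

*Step 2: rounding the weights.* We have

$$\nu(G_j\triangle G_k)=g(\{j\})+g(\{k\})-2g(\{j,k\}).$$

These distances have the form $\mathbf z\cdot\boldsymbol\lambda$ with $\mathbf z\in\{-2,\dots,2\}^K$. They therefore take at most $5^K$ values over all $o,j,k$. Define a decreasing sequence $(\gamma_r)$ by

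$$\gamma_0=1,\qquad Q_r=\big\lceil\max\{K/\epsilon,\ 4K2^{n(\gamma_r)}\}\big\rceil,\qquad\gamma_{r+1}=1/(4Q_r^K).$$

For some $r\le5^K$, no distance lies in $(\gamma_{r+1},\gamma_r]$. Put $n=n(\gamma_r)$, apply Dirichlet's theorem with $Q_r$, and let $\boldsymbol\lambda'=\mathbf a/D$.

Every integer vector with $\|\mathbf z\|_\infty\le2^n$ satisfies $|\mathbf z\cdot\mathbf a-D\,\mathbf z\cdot\boldsymbol\lambda|\le1/4$. Since $\mathbf z\cdot\mathbf a$ is an integer,

$$\mathbf z\cdot\boldsymbol\lambda\ge0\ \Rightarrow\ \mathbf z\cdot\boldsymbol\lambda'\ge0,\qquad|\mathbf z\cdot\boldsymbol\lambda|\le\gamma_{r+1}\ \Rightarrow\ \mathbf z\cdot\boldsymbol\lambda'=0.\tag{EC.3}$$

Unit vectors give $\mathbf a\ge0$, and the all-ones vector gives $\sum_ta_t=D$. Thus $\boldsymbol\lambda'$ is a distribution, and $\|\boldsymbol\lambda'-\boldsymbol\lambda\|_1\le K/Q_r\le\epsilon$.

*Step 3: the rounded forest is rational.* Fix $o$ and write $g'(T)=\mathbf z_T\cdot\boldsymbol\lambda'$. Take a maximal set $J\subseteq\mathcal N\setminus\{o\}$ with pairwise distances greater than $\gamma_r$. By Haussler's bound, $|J|\le n$.

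By maximality and the choice of $r$, each product $j\ne o$ is within distance $\gamma_{r+1}$ of some $\pi(j)\in J$. Replacing $j$ by $\pi(j)$ in a set changes $g$ by at most $\gamma_{r+1}$. By (EC.3), it leaves $g'$ unchanged. Hence $g'(T)=g'(\pi(T))$ for all $T$.

For $B\subseteq J$, let

$$h(B)=\sum_{C\subseteq B}(-1)^{|B\setminus C|}g(J\setminus C),$$

and define $h'$ from $g'$ in the same way. The number $h(B)$ is the probability that $\Omega$ occurs and $B$ is exactly the part of $J$ preferred to $o$. So $h(B)\ge0$. Its coefficient vector has entries of magnitude at most $2^n$, so (EC.3) gives $h'(B)\ge0$. By Möbius inversion,

$$g'(T)=g'(\pi(T))=\sum_{B\subseteq J:\ \pi^{-1}(B)\cap T=\emptyset}h'(B).$$

This is an expansion of the form (1) with nonnegative coefficients. It holds for every $o$, so $(F,\boldsymbol\lambda')$ is rational. By Lemma 1, it needs at most $D\le Q_{5^K}^K$ rankings, and this bound depends only on $K$ and $\epsilon$. ∎

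### EC.1.5. Proof of Theorem 4

Call a function on $\{0,1\}^n$ a *term* if it has the form $c\prod_jf_j(a_j)$, where each pair $(f_j(0),f_j(1))$ is $(1,0)$, $(0,1)$ or $(1,-1)$. By (3), $q(o,\cdot)$ is a sum of $L_o$ terms, where $L_o$ is the number of leaves labeled $o$. The three factors correspond to products that are unchecked, found absent and found present.

**Lemma EC.1.** *A nonnegative function that is a sum of $m$ terms is nonzero at no more than $m^\alpha$ points.*

The case of full support is equivalent to the parity bound of Basu et al. (2008), and the three-way count below follows their argument.

*Proof.* Put $\beta=1/\alpha=\log_2(3/2)$. We use induction on $n$, the case $n=0$ being clear.

Let $m_0,m_1,m_*$ count the terms whose last factor is $(1,0)$, $(0,1)$, $(1,-1)$, respectively. Let $h_0,h_1$ be the restrictions of the function to $a_n=0,1$. The nonnegative functions $h_0$, $h_1$ and $h_0+h_1$ are sums of $m_0+m_*$, $m_1+m_*$ and $m_0+m_1$ terms.

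Let $u\ge v$ be the support sizes of $h_0$ and $h_1$, in some order. By nonnegativity, $h_0+h_1$ has support size at least $u$. Adding the three induction bounds gives

$$m\ge u^\beta+\tfrac12v^\beta .$$

To conclude that $m\ge(u+v)^\beta$, it suffices to show that $\phi(x)=1+x^\beta/2-(1+x)^\beta$ is nonnegative on $[0,1]$. We have $\phi(0)=\phi(1)=0$. The derivative $\phi'(x)$ has the sign of $(1+1/x)^{1-\beta}-2$, which is decreasing in $x$. So $\phi$ first rises and then falls, and $\phi\ge0$. ∎

**Upper bound.** In a rational forest, each $q(o,\cdot)$ is nonnegative. The number of positive arcs is therefore at most $\sum_oL_o^\alpha\le L^\alpha$. The right side of (2) is at most the number of positive arcs.

**Lower bound.** Under $\mathbf P^*$, let the customer keep each product independently with probability $1/2$ and list the kept products in increasing order. Then

$$\mathbf P^*(i\mid S)=2^{-i}x_i\prod_{j<i}(1+y_j).$$

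Pair up the factors, leaving at most one unpaired, and use the identity

$$(1+y_j)(1+y_k)=2+2y_jy_k-x_jx_k .$$

Expanding gives $\mathbf P^*(i\mid S)=x_i\sum_rc_{ir}C_{ir}(S)$, with at most $3^{N/2}$ summands. Each $C_{ir}$ is the indicator of a conjunction of presence and absence conditions on products smaller than $i$.

Let $Z=1+\sum_{i,r}|c_{ir}|$. For each pair $(i,r)$, create a tree of weight $|c_{ir}|/Z$ as follows.

- If $c_{ir}>0$, the tree buys $i$ when $i$ is offered and $C_{ir}=1$.
- If $c_{ir}<0$, the tree buys $i$ when $i$ is offered and $C_{ir}=0$.

In all other cases it buys nothing. Such a tree checks $i$ and then checks the conditions until one fails, so it has at most $N+1$ leaves. Give the remaining weight $1/Z$ to a single leaf labeled $0$. Then $L\le N(N+1)3^{N/2}+1$.

With $b_i=\sum_{r:\,c_{ir}<0}|c_{ir}|$, this forest satisfies

$$\mathbf P(i\mid S)=\big(\mathbf P^*(i\mid S)+b_ix_i\big)/Z .$$

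It is thus the mixture of $\mathbf P^*$ with weight $1/Z$, the one-product lists $(i)$ with weights $b_i/Z$, and the empty list with the remaining nonnegative weight. It is rational, and $q(0,A)\ge2^{-N}/Z>0$ for every $A$. By (2), $\rho(\mathbf P)\ge2^N$. ∎

### EC.1.6. Proof of Theorem 5

Write $q(o,a)=\sum_\ell\lambda_\ell\prod_jf_{\ell j}(a_j)$ as a sum of terms, as in Section EC.1.5. If $b$ has length $k$, then

$$W(o,b)=\sum_{\ell,\ell'}\lambda_\ell\lambda_{\ell'}\prod_{j\le k}f_{\ell j}(b_j)f_{\ell'j}(b_j)\prod_{j>k}\ \sum_{c\in\{0,1\}}f_{\ell j}(c)f_{\ell'j}(c).$$

This takes $O(NL^2)$ operations on numbers of polynomial length.

For each $o$, the search lists the nonzero coefficients in lexicographic order until it meets a negative one. It expands only prefixes of coefficients that it goes on to list. It therefore evaluates $W$ once per option and $O(N)$ times per listed coefficient. Correctness follows from Lemma 1 and Theorem 4.

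It remains to count the listed coefficients, including when the forest is not rational.

If the search for $o$ finishes, then $q(o,\cdot)\ge0$. By Lemma EC.1, it lists at most $L_o^\alpha$ coefficients.

Otherwise, let $a$ be the first string with $q(o,a)<0$. The strings preceding $a$ form at most $N$ subcubes, one for each position where they can first differ from $a$. On each subcube, $q(o,\cdot)$ is nonnegative and is a sum of at most $L_o$ terms. By Lemma EC.1, at most $NL_o^\alpha$ coefficients are listed before $a$.

In total, at most $NL^\alpha+1$ coefficients are listed, at a cost of $O(N^3L^{2+\alpha})$ operations.

If the forest is rational, the greedy decomposition of Section EC.1.1 extracts at most $L^\alpha$ paths, each with at most $N+1$ arcs. Scanning the recorded arcs at every step costs $O(N^2L^{2\alpha})$ operations overall. Both costs are $O(N^3L^4)$. ∎

### EC.1.7. Proof of Theorem 6

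A violating triple $(S,o,j)$ can be checked in polynomial time, so the problem is in coNP.

For hardness, take a graph with vertex set $V$ and $m\ge1$ edges, and an integer $k\ge1$. Deciding whether some cut has more than $k$ edges is NP-complete (Garey et al. 1976). Use the products $V\cup\{b\}$ and the following trees, whose weights we state before normalization.

- For each ordered pair $(u,v)$ of adjacent vertices, include a tree of weight 1. It buys $u$ if $u\in S$, $v\notin S$ and $b\notin S$, and otherwise buys nothing.
- For each $v\in V$, include the list $(v)$ with weight $m$.
- Include the list $(b)$ with weight $k$.

Each tree makes at most three checks, so the depth is four. The weight of the trees buying a given offered product never increases when another product is added. Only the no-purchase option can violate regularity.

Let $c(S)$ count the edges with exactly one endpoint in $S$. The total weight of the trees making a purchase is

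$$m\,|S\cap V|+k\,x_b+c(S)\,y_b .$$

Adding a vertex raises the first summand by $m$ and lowers the last by at most $m$. Adding $b$ changes the total by $k-c(S)$. The forest is therefore regular exactly when every cut has at most $k$ edges.

At depth at most three, each $\mathbf P(o\mid S)$ is a multilinear polynomial of degree at most two in $x$. Hence $\mathbf P(o\mid S\cup\{j\})-\mathbf P(o\mid S)$ is affine in the variables other than $x_j$. For each pair $(o,j)$, fix $x_o=1$ if $o$ is a product, and maximize this affine function one coordinate at a time. The forest is regular exactly when none of these maxima is positive. ∎
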